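# Rapid internal stabilization of a one-dimensional cascade of $m$ parabolic equations by $m$ actuators in the first equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a cascade of $m$ one-dimensional heat equations, with possibly distinct diffusion coefficients, that is actuated internally through its first equation only. The modal design of Kitsos and Fridman assumes constant coefficients and uses one actuator per slow mode, hence at least order $\sqrt\delta$ actuators for a decay rate $\delta$. We show that $m$ fixed actuators suffice for all rates, with gain and overshoot at most $e^{C\sqrt\delta}$, and that the order of this exponent is optimal. The coefficients may be Lipschitz functions of space. The actuators may be almost any $m$ subintervals of an interval on which the cascade couplings do not vanish. The number $m$ cannot be lowered in general. For constant coefficients and $r\ge m$ actuators of unrestricted shape, we prove that the least overshoot lies between $c\,\delta^{m-1}e^{c\sqrt\delta/r}$ and $C\delta^{m-1}e^{C\sqrt\delta/r}$, uniformly in $r$ and in $\delta\ge1$. The upper bounds are achieved by proportional feedback of finitely many modes.

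## 1. Introduction

Reaction-diffusion models in chemistry and population dynamics often allow an input in only one of their equations. Their controllability has been studied at length, see the survey of Ammar-Khodja et al. (2011). A cascade is null controllable in any time by a force that is a free function of time and space on a subdomain where the couplings are active (González-Burgos and de Teresa, 2010). Scalar inputs behave differently. With distinct diffusion coefficients, eigenvalues belonging to different spatial frequencies may coincide or come arbitrarily close. This can destroy controllability or create a positive minimal control time (Ammar-Khodja et al., 2014; Benabdallah et al., 2020).

Kitsos and Fridman (2022a, Proposition 1) gave an explicit internal stabilizing law for a cascade of $m$ equations with constant coefficients. For a decay rate $\delta$, they retain $N$ slow modes and use $N$ actuators whose $N\times N$ matrix of Fourier coefficients is invertible. The number of actuators thus grows at least like $\sqrt\delta$, and the growth of the overshoot is not estimated. The same count is kept in Kitsos and Fridman (2022b). See also Kitsos et al. (2023) for three semilinear equations and Lhachemi et al. (2025) for boundary control of cascades.

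It is known that the number of inputs needed for stabilizability is governed by the geometric multiplicities of the unstable eigenvalues, see Badra and Takahashi (2014) and also Boulard and Hayat (2025). These multiplicities are at most $m$ for our system. This explains the number $m$ qualitatively, but gives no bound on the cost of nearly coinciding eigenvalues.

Quantitative bounds are available in other settings. Coron and Nguyen (2017) treat a scalar heat equation by backstepping. Gagnon et al. (2026) obtain the cost $e^{C\sqrt\delta}$ for self-adjoint operators of order two under a spectral gap condition. Xiang et al. (2026a) derive such bounds from observability inequalities through operator Riccati equations. By modal decomposition, Xiang et al. (2026b) reach $e^{C\sqrt\delta\log\delta}$ for a scalar equation. Our system need not be self-adjoint or diagonalizable, and it need not have a spectral gap.

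We improve the result of Kitsos and Fridman in two steps. Proposition 1 replaces their $N$ actuators by $m$ localized ones that do not depend on $\delta$. It allows Lipschitz coefficients and gives the overshoot $e^{C\sqrt\delta}$ for almost every placement in an interval where the couplings do not vanish. Proposition 2 determines, for constant coefficients and up to constants, what is gained by additional actuators of free shape: the least overshoot with $r\ge m$ actuators behaves like $\delta^{m-1}e^{\Theta(\sqrt\delta/r)}$. To our knowledge, both estimates are new for these systems.

Several of our tools are classical. The gain formula is that of Bass (see Armstrong, 1975). Close eigenvalues are grouped as in the block moment method of Benabdallah et al. (2020). The lower bounds rest on the peaking effect of Izmailov (1987); see Quan and Wang (2026) for optimal overshoots of a fixed finite-dimensional system. The work here lies in obtaining estimates that remain valid as the number of modes grows and eigenvalues collide.

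Section 2 describes the system and shows why fewer than $m$ actuators may fail. Section 3 contains the controller, the two propositions and their proofs. An example is discussed in Section 4, and Section 5 concludes.

*Notation:* $|\cdot|$ is the Euclidean norm or the induced matrix norm. $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(0,L;\mathbb R^m)$, complexified when needed. We write $\operatorname{Sym}(A)=(A+A^\top)/2$, and $\operatorname{col}$ stacks its arguments. Eigenvalues are counted with algebraic multiplicity. The positive constants $c,C$ may change from line to line. They depend on the plant, on the interval $\omega$ below and, in Proposition 1(b) and Remark 1, on the fixed actuators. They never depend on $\delta$, $r$ or a mode index.

## 2. Problem statement

### 2.1 System and requirements

For $t\ge0$ and $x\in(0,L)$, consider

$$
\begin{aligned}
&z_t=(D(x)z_x)_x+Q(x)z+B\sum_{j=1}^r b_j(x)u_j(t),\\
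&z_x(t,0)=0,\qquad \gamma_1z(t,L)+\gamma_2z_x(t,L)=0,\qquad z(0,\cdot)=z^0 .
\end{aligned}\tag{1}
$$

Here $z$ takes values in $\mathbb R^m$, $B=\operatorname{col}\{1,0,\dots,0\}$, $b_j\in L^2(0,L)$ and $\gamma_1^2+\gamma_2^2\ne0$. The real matrices $D=\operatorname{diag}\{d_1,\dots,d_m\}$ and $Q=(q_{i,j})$ are Lipschitz on $[0,L]$, and $d_i>0$ there. Throughout, we assume the cascade condition

$$
q_{i,j}\equiv0\quad(i>j+1),\qquad q_{i+1,i}(x)\ne0\quad(x\in\omega,\ 1\le i<m),\tag{2}
$$

where $\omega\subset[0,L]$ is a closed interval of positive length. For constant coefficients, this is the setting of Kitsos and Fridman (2022a).

We write (1) as $\dot z=\mathcal Az+\mathcal Bu$ with $\mathcal A=\mathcal A_0+Q$. The operator $\mathcal A_0z=(Dz')'$, with the boundary conditions above, is self-adjoint, is bounded above and has compact resolvent. Hence $\mathcal A$ and its bounded perturbations generate analytic semigroups. Solutions are understood in the mild sense, with $z^0\in L^2(0,L;\mathbb R^m)$.

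The objective is the estimate

$$
\|z(t)\|\le Me^{-\delta t}\|z^0\|,\qquad t\ge0.\tag{3}
$$

The *least overshoot* $M^*(r,\delta)\in[1,+\infty]$ is the infimum of the numbers $M$ for which there exist $b_1,\dots,b_r$ such that every $z^0$ admits an input $u\in L^2_{\rm loc}$ giving (3). A lower bound on $M^*$ therefore applies to all controllers, including nonlinear and time-varying ones.

We now construct a modal decomposition. By the Prüfer transformation, the $k$-th eigenvalue $\sigma_{i,k}$ of the $i$-th scalar component of $\mathcal A_0$ satisfies

$$
\sqrt{|\sigma_{i,k}|}=k\pi\Big(\int_0^Ld_i^{-1/2}dx\Big)^{-1}+O(1).
$$

Consequently, for $y\ge1$,

$$
\begin{aligned}
&\text{an interval of length } y \text{ contains at most } C\sqrt y \text{ eigenvalues of }\mathcal A_0,\\
&[-y,0]\text{ contains at least } c\sqrt y-C\text{ eigenvalues of }\mathcal A_0 .
\end{aligned}\tag{4}
$$

Let $\varrho=1+\max_x|Q(x)|$, and let $\mathcal O\subset\mathbb C$ be the union of the open discs of radius $\varrho$ centered at these eigenvalues. It contains the spectrum of $\mathcal A$. Number its components $\mathcal O_1,\mathcal O_2,\dots$ from right to left. Any $k$ consecutive centers in one component lie in an interval of length $2\varrho k$, so (4) gives $k\le C$. The components thus have uniformly bounded diameters and perimeters.

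Let $\Pi_n$ be the Riesz projection of $\mathcal A$ associated with $\mathcal O_n$. It is real, since $\mathcal O_n$ is symmetric about the real axis. Let $z_n=J_nz$ be the coordinate vector of $\Pi_nz$ in a real orthonormal basis of the range of $\Pi_n$. Then

$$
\dot z_n=A_nz_n+G_nu,\qquad J_n\mathcal A=A_nJ_n,\qquad G_n=J_n\mathcal B .
$$

Given $\delta\ge1$, let $\bar\delta$ be the smallest number with $\bar\delta\ge2\delta$ and $-\bar\delta\notin\mathcal O$. Then $\bar\delta\le2\delta+C$. Let $N$ be the number of components to the right of $-\bar\delta$, and set $\Pi=\Pi_1+\dots+\Pi_N$.

**Lemma 1.**

(i) *We have $\operatorname{rank}\Pi_n\le C$, $\|\Pi_n\|\le C$ and $|A_n|\le C\sup_{s\in\mathcal O_n}|s|$. The operators $\mathcal A$ and $\mathcal A_0$ have the same number of eigenvalues in $\mathcal O_n$.*

(ii) *Eigenvalues of $\mathcal A$ in different components are at distance at least $1$. A disc of radius $y\ge1$ contains at most $C\sqrt y$ eigenvalues of $\mathcal A$.*

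(iii) *We have $N\le C\sqrt\delta$ and $\|e^{t\mathcal A}(I-\Pi)\|\le C\delta e^{-2\delta t}$.*

*Proof.* A Neumann series gives $\|(s-\mathcal A_0-\tau Q)^{-1}\|\le1$ for $s\notin\mathcal O$ and $\tau\in[0,1]$. The Riesz projection of $\mathcal A_0+\tau Q$ associated with $\mathcal O_n$ is therefore continuous in $\tau$ and has constant rank. Integrating $(s-\mathcal A)^{-1}$ and $s(s-\mathcal A)^{-1}$ over $\partial\mathcal O_n$ completes (i).

Each eigenvalue of $\mathcal A$ lies within $\varrho-1$ of an eigenvalue of $\mathcal A_0$, hence at distance at least $1$ from $\mathbb C\setminus\mathcal O$. Together with (i) and (4), this gives (ii) and the bound on $N$.

Let $w\in\ker\Pi$ and $v(t)=e^{\bar\delta t}e^{t\mathcal A}w$. The semigroup is analytic, and the spectrum of its generator on $\ker\Pi$ lies in $\operatorname{Re}s\le-\bar\delta-1$. Thus $v(t)\to0$. With $\Sigma=\operatorname{sign}(\mathcal A_0+\bar\delta)$, we have

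$$
\tfrac12\tfrac{d}{dt}\langle\Sigma v,v\rangle=\langle\Sigma(\mathcal A_0+\bar\delta)v,v\rangle+\langle\Sigma Qv,v\rangle\ge\varrho\|v\|^2-(\varrho-1)\|v\|^2 .
$$

Integration gives $2\int_0^\infty\|v\|^2dt\le\|w\|^2$. Since also $\frac{d}{dt}\|v\|^2\le C\delta\|v\|^2$, we get $\|v(t)\|^2\le C\delta\|w\|^2$. Finally, $\|I-\Pi\|\le C\sqrt\delta$, which proves (iii). ∎

The slow modes $Z=\operatorname{col}\{z_1,\dots,z_N\}\in\mathbb R^\nu$, with $\nu\le C\sqrt\delta$, satisfy

$$
\dot Z=\delta FZ+Gu,\qquad F=\delta^{-1}\operatorname{diag}\{A_1,\dots,A_N\},\qquad G=\operatorname{col}\{G_1,\dots,G_N\}.\tag{5}
$$

By Lemma 1, $|F|\le\rho$ for some $\rho\ge1$ independent of $\delta$. If $N=0$, we simply take $u=0$.

Our requirement on the actuators concerns an $m\times m$ matrix. For $s\in\mathbb C$, let $\Phi_s$ solve

$$
(D\Phi_s')'+Q^\top\Phi_s=s\Phi_s,\qquad\Phi_s(0)=I_m,\quad\Phi_s'(0)=0 .
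$$

For $r=m$, let $\Delta(s)$ be the matrix whose $j$-th row is $\int_0^Lb_j(x)B^\top\Phi_s(x)\,dx$.

**(H$_m$)** There is $C$ such that, for every eigenvalue $s$ of $\mathcal A$, the matrix $\Delta(s)$ is invertible and $|\Delta(s)^{-1}|\le e^{C(1+\sqrt{|s|})}$.

This hypothesis does not involve $\delta$. We shall prove that it holds for almost every choice of $m$ subintervals of $\omega$.

### 2.2 The problem of the number of actuators

In this subsection, $D$ and $Q$ are constant and $m\ge2$. Let $\lambda_1<\lambda_2<\cdots$ be the eigenvalues of $-d^2/dx^2$ with the boundary conditions of (1), and let $\varphi_n$ be the corresponding orthonormal eigenfunctions.

Suppose that a real number $s$ is an eigenvalue of $Q-\lambda_nD$ for $m$ different indices $n$. Then $\dim\ker(\mathcal A^*-s)\ge m$. If $r<m$, this kernel contains some $\psi\ne0$ with $\mathcal B^*\psi=0$, whatever the shapes $b_j$ are. For every input,

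$$
\langle\psi,z(t)\rangle=e^{st}\langle\psi,z^0\rangle .
$$

Hence $M^*(r,\delta)=+\infty$ for all $\delta>-s$. The next two examples show that this situation occurs.

**Example 1.** Let $D$ be arbitrary and take $Q=DT$, where $T$ is lower bidiagonal, with diagonal $\lambda_1,\dots,\lambda_m$ and ones below it. Then (2) holds and $Q-\lambda_nD$ is singular for $n=1,\dots,m$. This plant cannot be stabilized at any rate by fewer than $m$ actuators.

**Example 2.** Let $Q$ be any matrix satisfying (2), and let $D^0$ have distinct diagonal entries $d_i^0>0$. For $(\tau,D)$ near $(0,D^0)$, the eigenvalues $\eta_i(\tau,D)$ of $D^{-1}(I_m+\tau Q)$ are real, simple and smooth, with $\eta_i(0,D)=1/d_i$. The map $(\tau,D)\mapsto(\tau,\eta_1,\dots,\eta_m)$ is thus a local diffeomorphism.

Since $\lambda_{n+1}/\lambda_n\to1$, we can choose indices $n_i(\tau)$ with $\tau\lambda_{n_i(\tau)}\to1/d_i^0$ as $\tau\to0^+$. For small $\tau$ these indices are distinct, and there are diagonal matrices $D_\tau\to D^0$ with $\eta_i(\tau,D_\tau)=\tau\lambda_{n_i(\tau)}$ for all $i$. Then $-1/\tau$ is an eigenvalue of each $Q-\lambda_{n_i(\tau)}D_\tau$. So, *for every $Q$ and a dense set of diffusion matrices, fewer than $m$ actuators cannot achieve all decay rates.*

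Fewer actuators may suffice for a particular plant, but a result covering the whole class needs $r\ge m$.

## 3. Transformation and stabilizing law

### 3.1 Target system and main results

Consider any system $\dot Z=\delta FZ+Gu$ in $\mathbb R^\nu$ with $|F|\le\rho$ and $\rho\ge1$. Set $\mu=\rho+1$. The Lyapunov equation

$$
(F+\mu I)W+W(F+\mu I)^\top=GG^\top\tag{6}
$$

has the unique solution $W=\int_0^\infty e^{-(F+\mu I)t}GG^\top e^{-(F+\mu I)^\top t}dt$, and $|W|\le|G|^2/2$. For block diagonal $F$, it splits into one Sylvester equation for each pair of blocks.

If $W>0$, we apply the proportional law

$$
u=-\tfrac\delta2\,G^\top W^{-1}Z .\tag{7}
$$

By (6), the transformation $y=W^{-1/2}Z$ maps the closed loop to the target system

$$
\dot y=\delta(\Omega-\mu I)y,\qquad\Omega=\tfrac12W^{-1/2}(FW-WF^\top)W^{-1/2}=-\Omega^\top .
$$

Thus $|y(t)|=e^{-\mu\delta t}|y(0)|$ and, since $\mu\ge2$,

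$$
|Z(t)|\le\big(|W|\,|W^{-1}|\big)^{1/2}e^{-2\delta t}|Z(0)| .\tag{8}
$$

It remains to bound $W^{-1}$. The next lemma reduces this task to a choice of polynomials.

**Lemma 2.** *There is $C$, depending only on $\rho$, such that for every complex polynomial $g$ and every $\psi\in\mathbb R^\nu$,*

$$
|G^\top g(F^\top)\psi|\le C^\nu\max_{|s|=\mu}|g(s)|\;(\psi^\top W\psi)^{1/2}.
$$

*Proof.* Write $G^\top(sI-F^\top)^{-1}\psi=R(s)/\chi(s)$, where $\chi(s)=\det(sI-F)$ and $R$ is a vector polynomial of degree less than $\nu$. We have $|\chi(-\mu+\mathrm i\tau)|\le(2\mu)^\nu$ for $\tau\in[-1,1]$. Plancherel's identity gives

$$
2\pi\,\psi^\top W\psi=\int_{\mathbb R}\Big|\frac R\chi(-\mu+\mathrm i\tau)\Big|^2d\tau\ge(2\mu)^{-2\nu}\int_{-1}^1|R(-\mu+\mathrm i\tau)|^2d\tau .
$$

Expand $\tau\mapsto R(-\mu+\mathrm i\tau)$ in Legendre polynomials. The one of degree $k$ is bounded by $(1+2|\tau|)^k$ for all $\tau\in\mathbb C$. It follows that $|R(s)|\le C^\nu(\psi^\top W\psi)^{1/2}$ for $|s|=\mu$. On this circle $|\chi(s)|\ge1$, and Cauchy's formula

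$$
G^\top g(F^\top)\psi=\frac1{2\pi\mathrm i}\oint_{|s|=\mu}g(s)\frac{R(s)}{\chi(s)}\,ds
$$

concludes the proof. ∎

Our first main result concerns a fixed set of $m$ actuators.

**Proposition 1.** *Consider system (1) with Lipschitz coefficients satisfying (2).*

(a) *For almost every $(\alpha_1,\beta_1,\dots,\alpha_m,\beta_m)\in\omega^{2m}$, the indicator functions $b_j$ of the intervals with endpoints $\alpha_j,\beta_j$ satisfy* (H$_m$).

(b) *Let $r=m$ and assume* (H$_m$). *There is $C$ such that, for every $\delta\ge1$, the controller (5)–(7) is well defined and all closed-loop solutions satisfy*

$$
\|z(t)\|+|u(t)|\le e^{C\sqrt\delta}e^{-\delta t}\|z^0\|,\qquad t\ge0.\tag{9}
$$

(c) *For all $r\ge1$ and $\delta\ge1$, $M^*(r,\delta)\ge c\,\delta^{-1/2}e^{c\sqrt\delta/r}$. In particular, $C\sqrt\delta$ in (9) cannot be replaced by $o(\sqrt\delta)$ for any fixed number of actuators.*

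For the second result, let $D$ and $Q$ be constant and $r\ge m$, with $\lambda_n,\varphi_n$ as in Section 2.2. We split the Fourier modes into

$$
\ell=\min\{\lfloor r/m\rfloor,\lfloor\sqrt\delta\rfloor\}
$$

classes. The class $a\in\{1,\dots,\ell\}$ consists of the indices $n_k=a+(k-1)\ell$, $k\ge1$. It is assigned the $m$ actuators

$$
b_{a,j}=\sum_{k\ge1}k^{-2m}\Big(\frac{\lambda_{n_k}}{\ell^2}\Big)^{j-1}\varphi_{n_k},\qquad j=1,\dots,m.\tag{10}
$$

The other $r-m\ell$ actuators are not used. These shapes do not depend on $D$ or $Q$, and they do not depend on $\delta$ once $\delta\ge(r/m)^2$. They are not localized in general.

**Proposition 2.** *Let $D$ and $Q$ be constant and satisfy (2). There are $c,C>0$ such that, for all $r\ge m$ and $\delta\ge1$,*

$$
c\,\delta^{m-1}e^{c\sqrt\delta/r}\le M^*(r,\delta)\le C\,\delta^{m-1}e^{C\sqrt\delta/r}.\tag{11}
$$

*The shapes (10) have $L^2$ norms at most $C$. With these shapes, a controller of the form (7) for each class gives*

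$$
\|z(t)\|+\delta^{-1}|u(t)|\le C\delta^{m-1}e^{C\sqrt\delta/r}e^{-\delta t}\|z^0\|,\qquad t\ge0.\tag{12}
$$

*The lower bound in (11) also holds for $1\le r<m$.*

To interpret (11), let $r=r(\delta)\ge m$ and $\delta\to\infty$. No number of actuators in the first equation brings the overshoot below order $\delta^{m-1}$. This order is reached exactly when $\sqrt\delta/r$ stays bounded. A polynomial overshoot is possible exactly when $r$ is at least of order $\sqrt\delta/\log\delta$.

### 3.2 Proof of Proposition 1

For $s\in\mathbb C$, put $\kappa=1+\sqrt{|s|}$. If $(D\psi')'+Q^\top\psi-s\psi=f$, then $Y=\operatorname{col}\{\kappa\psi,D\psi'\}$ satisfies $|Y'|\le C\kappa|Y|+|f|$. Gronwall's inequality has two consequences. First, if $v=\Phi_s\xi$ with $\xi\in\mathbb C^m$ and $|\xi|=1$, then

$$
e^{-C\kappa}\le|v(x)|+|D(x)v'(x)|\le e^{C\kappa},\qquad x\in[0,L].\tag{13}
$$

Second, every $\psi$ in the domain of $\mathcal A^*$ satisfies $\psi'(0)=0$, and therefore

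$$
\|\psi-\Phi_s\psi(0)\|\le e^{C\kappa}\|(\mathcal A^*-s)\psi\|.\tag{14}
$$

**Proof of (a).** Fix $s$, a unit vector $\xi$ and $\alpha\in\omega$. With $v=\Phi_s\xi$, define

$$
g_0(x)=\int_\alpha^xv_1,\qquad g_{2i-1}=v_i,\qquad g_{2i}=d_iv_i',\qquad i=1,\dots,m.
$$

We first show that $g_0$ is small only on a small set. We have $g_0'=g_1$, $g_{2i-1}'=g_{2i}/d_i$ and, for $1\le i<m$,

$$
g_{2i}'=s\,g_{2i-1}-\sum_{k\le i}q_{k,i}\,g_{2k-1}-q_{i+1,i}\,g_{2i+1}.
$$

By (2), (13) and the Lipschitz continuity of the coefficients, there is $\Lambda=e^{C\kappa}\ge e^\kappa$, independent of $\xi$ and $\alpha$, such that on $\omega$, for $0\le l<2m$,

$$
\operatorname{Lip}(g_l')\le\Lambda,\qquad|g_{l+1}|\le\Lambda\Big(|g_l'|+\max_{k\le l}|g_k|\Big),\qquad\max_{k\le2m}|g_k|\ge\Lambda^{-1}.\tag{15}
$$

For $\eta>0$ and $0<\tau\le1$, the first inequality implies

$$
\operatorname{meas}\{x\in\omega:\ |g_l(x)|\le\eta,\ |g_l'(x)|\ge\tau\}\le C\Lambda\eta/\tau^2.\tag{16}
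$$

Indeed, cut $\omega$ into at most $C\Lambda/\tau$ intervals of length at most $\tau/\Lambda$. If $x,x'$ belong to the set in (16) and to the same interval, Taylor's formula gives $2\eta\ge|g_l(x')-g_l(x)|\ge\tau|x'-x|/2$. Each interval thus contributes at most $4\eta/\tau$.

Let $0<\varepsilon\le(2\Lambda)^{-3}$ and set

$$
\eta_l=\varepsilon^{4^{2m-l}},\qquad E_l=\Big\{x\in\omega:\ \max_{k\le l}|g_k(x)|\le\eta_l\Big\},\qquad0\le l\le2m.
$$

For $l<2m$ we have $\eta_l\le\varepsilon^4$, hence $2\Lambda\eta_l^{1/3}\le\eta_l^{1/4}=\eta_{l+1}$. By (15), a point of $E_l$ at which $|g_l'|<\eta_l^{1/3}$ belongs to $E_{l+1}$. By (16), the other points of $E_l$ form a set of measure at most $C\Lambda\eta_l^{1/3}\le C\varepsilon$. The set $E_{2m}$ is empty by the last inequality of (15). Therefore

$$
\operatorname{meas}\Big\{\beta\in\omega:\ \Big|\int_\alpha^\beta B^\top\Phi_s\xi\,dx\Big|\le\varepsilon^{16^m}\Big\}\le C\varepsilon,\tag{17}
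$$

uniformly in $s$, $\xi$ and $\alpha$.

Let $h_j(s)$ be the distance from the $j$-th row of $\Delta(s)$ to the span of the other rows. Fix all endpoints except $\beta_j$, and choose a unit vector $\xi$ annihilated by these $m-1$ rows. Then $h_j(s)\ge|\int_{\alpha_j}^{\beta_j}B^\top\Phi_s\xi\,dx|$. By (17) and Fubini's theorem, the set of points of $\omega^{2m}$ at which $\min_jh_j(s)\le\varepsilon^{16^m}$ has measure at most $C\varepsilon$.

Letting $\varepsilon\to0$ shows that, almost everywhere, $\Delta(s)$ is invertible at each of the countably many eigenvalues $s$ of $\mathcal A$. Now take $\varepsilon=(2\Lambda)^{-3}\le e^{-3\kappa}$. By Lemma 1(ii), these numbers are summable over the eigenvalues. By the Borel–Cantelli lemma, almost every choice of endpoints satisfies $\min_jh_j(s)\ge e^{-C\kappa}$ for all but finitely many eigenvalues. The $j$-th column of $\Delta(s)^{-1}$ has norm $1/h_j(s)$. Enlarging $C$ to cover the remaining eigenvalues gives (H$_m$).

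**Proof of (b).** Let $s$ be an eigenvalue of $\mathcal A$ and let $\psi$ be in the domain of $\mathcal A^*$. Since $\Delta(s)\psi(0)=\mathcal B^*(\Phi_s\psi(0))$, estimate (14) and (H$_m$) bound $|\psi(0)|$ by $e^{C\kappa}(\|(\mathcal A^*-s)\psi\|+|\mathcal B^*\psi|)$. Using (13) and (14) once more, we get

$$
\|\psi\|\le e^{C\kappa}\big(\|(\mathcal A^*-s)\psi\|+|\mathcal B^*\psi|\big).
$$

Apply this to $\psi=J_n^*\xi$. We have $\mathcal A^*J_n^*=J_n^*A_n^\top$, $\mathcal B^*J_n^*=G_n^\top$ and $|\xi|\le\|J_n^*\xi\|\le C|\xi|$. Set $F_n=A_n/\delta$. For $n\le N$, every eigenvalue $\sigma$ of $F_n$ and every complex vector $\xi$, we obtain

$$
|\xi|\le e^{C\sqrt\delta}\big(|(F_n^\top-\sigma I)\xi|+|G_n^\top\xi|\big).\tag{18}
$$

Now let $\psi=\operatorname{col}\{\psi_1,\dots,\psi_N\}\in\mathbb R^\nu$ and $w=(\psi^\top W\psi)^{1/2}$. Fix $n\le N$ and let $\sigma_1,\dots,\sigma_k$ be the eigenvalues of $F_n$, so that $k\le C$. For $0\le l\le k$, set

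$$
P_l(s)=\prod_{n'\le N,\ n'\ne n}\det(sI-F_{n'})\cdot\prod_{i=1}^l(s-\sigma_i),\qquad\xi_l=P_l(F_n^\top)\psi_n .
$$

By the Cayley–Hamilton theorem, $\xi_k=0$ and $G^\top P_l(F^\top)\psi=G_n^\top\xi_l$. As $|P_l|\le(2\mu)^\nu$ on $|s|=\mu$, Lemma 2 gives $|G_n^\top\xi_l|\le e^{C\sqrt\delta}w$. Inequality (18) then yields $|\xi_{l-1}|\le e^{C\sqrt\delta}(|\xi_l|+w)$. After $k\le C$ steps,

$$
|P_0(F_n^\top)\psi_n|\le e^{C\sqrt\delta}w.\tag{19}
$$

To invert $P_0(F_n^\top)$, fix $i$ and order the $\nu'=\nu-k$ eigenvalues of the other blocks $A_{n'}$ by their distance to $\delta\sigma_i$. By Lemma 1(ii), the $l$-th distance $y_l$ satisfies $y_l\ge1$ and $l\le C\sqrt{y_l}$. Hence $y_l\ge cl^2$. Since $j!\,x^{-j}\ge e^{-x}$ for $x>0$,

$$
|P_0(\sigma_i)|\ge\prod_{l=1}^{\nu'}\frac{cl^2}{\delta}=\Big(\nu'!\,(\delta/c)^{-\nu'/2}\Big)^2\ge e^{-2\sqrt{\delta/c}}.
$$

So $P_0(F_n^\top)$ has bounded size, norm at most $(2\rho)^\nu$, and determinant of modulus at least $e^{-C\sqrt\delta}$. Its inverse has norm at most $e^{C\sqrt\delta}$. By (19), $|\psi_n|\le e^{C\sqrt\delta}w$. Summing over $n$, we conclude that

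$$
W>0,\qquad|W^{-1}|\le e^{C\sqrt\delta}.
$$

Furthermore, $|G|\le C\sqrt N$, $|Z|\le C\sqrt N\|z\|$ and $\|\Pi z\|\le\sqrt N|Z|$. Thus (7) and (8) give

$$
\|\Pi z(t)\|+|u(t)|\le e^{C\sqrt\delta}e^{-2\delta t}\|z^0\| .
$$

For the remaining modes, Duhamel's formula and Lemma 1(iii) give

$$
\|(I-\Pi)z(t)\|\le C\delta\Big(e^{-2\delta t}\|z^0\|+\int_0^te^{-2\delta(t-\tau)}|u(\tau)|\,d\tau\Big)\le e^{C\sqrt\delta}(1+t)e^{-2\delta t}\|z^0\|.
$$

Since $1+t\le e^{\delta t}$, estimate (9) follows.

**Proof of (c).** We use the following form of the peaking effect.

**Lemma 3.** *Consider a finite-dimensional system $\dot X=\hat AX+\hat Gu$ with $r$ inputs and $|\hat A|\le\delta/2$. Every subspace of dimension $p\ge1$ contains a unit vector $\psi$ such that, for $X(0)=\psi$ and every input,*

$$
\bar X:=\sup_{t\ge0}e^{\delta t}|X(t)|\ge2^{p/r-1}.
$$

*Proof.* Let $k=\lceil p/r\rceil-1$. Since $kr<p$, the subspace contains a unit vector $\psi$ with $\psi^\top\hat A^j\hat G=0$ for $0\le j<k$. The functions $f_j=\psi^\top\hat A^jX$ then satisfy $\dot f_j=f_{j+1}$ for $j<k$. If $\bar X<\infty$, they tend to zero, so $f_j(t)=-\int_t^\infty f_{j+1}$. Starting from $|f_k(t)|\le(\delta/2)^k\bar Xe^{-\delta t}$ and integrating $k$ times, we get $1=f_0(0)\le2^{-k}\bar X$. ∎

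Take any $r$ shapes and any $M$ admissible in the definition of $M^*(r,\delta)$. Let $X$ collect all $z_n$ with $|A_n|\le\delta/2$. By Lemma 1 and (4), there are at most $C\sqrt\delta$ such blocks, and for large $\delta$ their total dimension is $p\ge c\sqrt\delta$.

Let $z^0$ be the element of the sum of the corresponding ranges whose coordinates are the vector $\psi$ of Lemma 3. Then $\|z^0\|\le C\delta^{1/4}$ and $|X(t)|\le C\delta^{1/4}\|z(t)\|$. Hence (3) gives $2^{p/r-1}\le C\sqrt\delta\,M$. For bounded $\delta$, the claim follows from $M^*\ge1$ after decreasing $c$. This proves Proposition 1. ∎

### 3.3 Proof of Proposition 2

The eigenvalues $\lambda_n$ are simple. For large $n$ they satisfy $\sqrt{\lambda_n}=(n-\theta)\pi/L+O(1/n)$, with $\theta=1/2$ if $\gamma_2=0$ and $\theta=1$ otherwise. Therefore

$$
|\lambda_n|\le Cn^2,\qquad\lambda_n\ge cn^2-C,\qquad|\lambda_n-\lambda_{n'}|\ge c(n-n')^2 .\tag{20}
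$$

In this subsection, $z_n=\int_0^Lz\varphi_n\,dx\in\mathbb R^m$ and $b_{j,n}=\int_0^Lb_j\varphi_n\,dx$. For $\vartheta\ge1$, define

$$
S_\vartheta=\operatorname{diag}\{1,\vartheta,\dots,\vartheta^{m-1}\},\qquad Q_\vartheta=\vartheta^{-1}S_\vartheta QS_\vartheta^{-1}=\big(q_{i,j}\vartheta^{i-j-1}\big).
$$

By (2), $Q_\vartheta$ is bounded uniformly in $\vartheta$ and has the same subdiagonal as $Q$. Since $S_\vartheta B=B$ and $S_\vartheta$ commutes with $D$,

$$
\frac d{dt}S_\vartheta z_n=\vartheta\Big(Q_\vartheta-\frac{\lambda_n}\vartheta D\Big)S_\vartheta z_n+B\sum_jb_{j,n}u_j .\tag{21}
$$

**Upper bound.** With the shapes (10), the classes are mutually orthogonal and each is driven only by its own $m$ inputs. It suffices to prove (12) for one class, with constants independent of $a$ and $\ell$, and then to sum the squared estimates. Since $n_k\le k\ell$, the coefficients in (10) are $O(k^{-2})$. This gives the bound on the norms of the shapes.

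Set $h=\sqrt\delta/\ell$, so that $1\le h\le\max\{2,2m\sqrt\delta/r\}$. We retain the first $p=\lceil C_0h\rceil$ modes of the class. For $k>p$ we have $n_k>C_0\sqrt\delta$. By (20), we can fix $C_0\ge1$, depending only on the plant, such that

$$
\operatorname{Sym}(Q)-\lambda_{n_k}D\le-2\delta I_m,\qquad k>p.\tag{22}
$$

Again by (20), the numbers $\zeta_k=\lambda_{n_k}/\delta$ satisfy

$$
|\zeta_k|\le C,\qquad|\zeta_k-\zeta_{k'}|\ge c(k-k')^2/h^2,\qquad k,k'\le p.\tag{23}
$$

Let $Z=\operatorname{col}\{S_\delta z_{n_1},\dots,S_\delta z_{n_p}\}$. By (21), $\dot Z=\delta FZ+Gu$ with $F=\operatorname{diag}\{F_k\}$, $G=\operatorname{col}\{G_k\}$ and

$$
F_k=Q_\delta-\zeta_kD,\qquad G_k=k^{-2m}B\,\big(1,\ h^2\zeta_k,\ \dots,\ (h^2\zeta_k)^{m-1}\big).
$$

The norms of $F$ and $G$ are uniformly bounded. We fix $\rho$ accordingly, define $W$ by (6), and show that $|W^{-1}|\le C^p$.

Let $\psi=\operatorname{col}\{\psi_1,\dots,\psi_p\}\in\mathbb R^{mp}$ and $w=(\psi^\top W\psi)^{1/2}$. For a polynomial $U(s,\zeta)=\sum_{j=0}^{m-1}U_j(s)\zeta^j$, put

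$$
\mathcal L(U)=\sum_{k=1}^pk^{-2m}B^\top U(F_k^\top,\zeta_k)\psi_k .
$$

The contribution of $U_j(s)\zeta^j$ to this sum is $h^{-2j}$ times component $j+1$ of $G^\top U_j(F^\top)\psi$. As $h\ge1$, Lemma 2 gives

$$
|\mathcal L(U)|\le C^p\,w\,\max_j\max_{|s|=\mu}|U_j(s)|.\tag{24}
$$

We now isolate one mode by such a polynomial, although the matrices $F_k$ may have common eigenvalues. Fix $k\le p$ and consider the Lagrange polynomial

$$
L_k(\zeta)=\prod_{k'\le p,\ k'\ne k}\frac{\zeta-\zeta_{k'}}{\zeta_k-\zeta_{k'}}.
$$

By (23) and the inequality $j!\,x^{-j}\ge e^{-x}$, its denominator has modulus at least

$$
(c/h^2)^{p-1}\big((k-1)!\,(p-k)!\big)^2\ge e^{-4h/\sqrt c}.
$$

Since $h\le p$, the moduli of the coefficients of $L_k$ sum to at most $C^p$.

The polynomial $\chi(s,\zeta)=\det(sI_m-Q_\delta+\zeta D)$ has degree $m$ in $\zeta$, and its leading coefficient is the nonzero constant $\det D$. Euclidean division in the variable $\zeta$ therefore gives polynomials $H$ and $U$ in $(s,\zeta)$ such that

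$$
L_k(\zeta)=\chi(s,\zeta)H(s,\zeta)+U(s,\zeta),\qquad\deg_\zeta U<m.
$$

For $|s|=\mu$, the coefficients of $\chi(s,\cdot)/\det D$ are bounded by $C$. Each of the at most $p$ steps of the division thus multiplies the sum of the moduli of the coefficients by at most $C$. Hence $|U_j(s)|\le C^p$ on this circle.

By the Cayley–Hamilton theorem, $\chi(F_{k'}^\top,\zeta_{k'})=0$ for all $k'$. So $U(F_{k'}^\top,\zeta_{k'})$ equals $I_m$ if $k'=k$, and $0$ otherwise. Applying (24) to $s^iU$, we obtain

$$
k^{-2m}\,|B^\top(F_k^\top)^i\psi_k|\le C^pw,\qquad i=0,\dots,m-1.
$$

The matrix $(B,F_kB,\dots,F_k^{m-1}B)$ is upper triangular and uniformly bounded. Its diagonal entries are the fixed nonzero numbers $1,\ q_{2,1},\ q_{2,1}q_{3,2},\dots$, so its inverse is uniformly bounded. Hence $|\psi_k|\le C^pw$, where powers of $p$ are absorbed in $C^p$. Summing over $k$ gives $W>0$ and $|W^{-1}|\le C^p$.

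We close the loop with (7). Since $|S_\delta|=\delta^{m-1}$, estimate (8) gives

$$
|Z(t)|+\delta^{-1}|u(t)|\le C^p\delta^{m-1}e^{-2\delta t}\|z^0\|.
$$

As $|S_\delta^{-1}|=1$, this bounds the retained modes. By (22), the norm of the other modes of the class is at most

$$
e^{-2\delta t}\|z^0\|+C\int_0^te^{-2\delta(t-\tau)}|u(\tau)|\,d\tau\le C^p\delta^{m-1}(1+\delta t)e^{-2\delta t}\|z^0\|.
$$

Finally, $1+\delta t\le e^{\delta t}$ and $p\le C(1+\sqrt\delta/r)$. This proves (12) and the upper bound in (11).

**Lower bound.** Take any $r\ge1$, any $r$ shapes and any $M$ admissible in the definition of $M^*(r,\delta)$. Set

$$
\rho_0=|D|+\sup_{\vartheta'\ge1}|Q_{\vartheta'}|,\qquad\vartheta=\frac\delta{2\rho_0}.
$$

Because $M^*\ge1$, we may assume that $\delta$ is large. Then $\vartheta\ge1$, and the number $p$ of indices with $|\lambda_n|\le\vartheta$ is at least $c\sqrt\delta$. Let $X$ collect the vectors $S_\vartheta z_n$ for these indices. By (21), $\dot X=\hat AX+\hat Gu$ with $|\hat A|\le\delta/2$.

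Apply Lemma 3 to the $p$-dimensional subspace in which only the last component of each block is nonzero. Let $z^0$ correspond to the resulting vector $\psi$, with all other modes equal to zero. Then $\|z^0\|=\vartheta^{1-m}$. Along a trajectory satisfying (3),

$$
2^{p/r-1}\le\bar X<\infty .
$$

We now bound $\bar X$ from above. Split $X$ into $X^{(1)}$, formed by the first components of the blocks, and the remaining part $X^{(2)}$. The matrix $S_\vartheta$ leaves first components unchanged, so $|X^{(1)}(t)|\le Me^{-\delta t}\|z^0\|$. The input does not enter the equation for $X^{(2)}$, and $X^{(2)}(t)\to0$. Therefore

$$
|X^{(2)}(t)|\le\int_t^\infty|\hat AX(\tau)|\,d\tau\le\tfrac12\bar Xe^{-\delta t}.
$$

It follows that $\bar X\le M\|z^0\|+\bar X/2$, that is, $\bar X\le2M\vartheta^{1-m}$. Comparing the two bounds gives

$$
M\ge\tfrac14\,\vartheta^{m-1}2^{p/r}\ge c\,\delta^{m-1}e^{c\sqrt\delta/r}.
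$$

This proves Proposition 2. ∎

**Remark 1.** Under (H$_m$), the same $m$ actuators steer (1) to zero in any time $T\in(0,1]$, by the iteration of Coron and Nguyen (2017). Let $C_1\ge1$ be a constant for which (9) holds. Divide $[0,T)$ into consecutive intervals of lengths $2^{-k}T$, $k\ge1$. On the $k$-th one, use the controller with $\sqrt\delta=3C_12^k/T$. Over that interval, $\|z\|$ is multiplied by at most $\exp(-6C_1^22^k/T)$. Hence, on the $k$-th interval,

$$
\|z(t)\|+|u(t)|\le\exp\big(3C_1^2(4-2^k)/T\big)\|z^0\|.
$$

So $z(T)=0$ and $\sup_t|u(t)|\le e^{6C_1^2/T}\|z^0\|$. With these actuators there is no positive minimal control time, however closely the eigenvalues approach each other.

## 4. Example

We apply the estimates to the plant simulated by Kitsos and Fridman (2022a), for which $L=\pi$, $\gamma_1=1$, $\gamma_2=0$ and

$$
D=\operatorname{diag}\{4,5,6\},\qquad Q=\begin{pmatrix}10&4&8\\1&10&2\\0&1&20\end{pmatrix}.
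$$

Here $\lambda_n=(n-\frac12)^2$. Their design uses $N$ actuators with $-\lambda_{N+1}D+\operatorname{Sym}(Q)+\delta I_3<0$. The first diagonal entry forces $4(N+\frac12)^2>\delta+10$. This requires at least $50$ actuators for $\delta=10^4$, and at least $500$ for $\delta=10^6$.

By Proposition 1, almost any three subintervals of $(0,\pi)$, or of any smaller interval, serve for all rates at once. By Proposition 2 with $\ell=1$, so do the three explicit shapes

$$
b_j(x)=\sqrt{2/\pi}\,\sum_{n\ge1}n^{-6}\big(n-\tfrac12\big)^{2j-2}\cos\big((n-\tfrac12)x\big),\qquad j=1,2,3.
$$

With $r\ge3$ actuators of free shape, the least overshoot lies between $c\,\delta^2e^{c\sqrt\delta/r}$ and $C\delta^2e^{C\sqrt\delta/r}$.

## 5. Conclusion

A one-dimensional cascade of $m$ parabolic equations with Lipschitz coefficients satisfying (2) can be stabilized at every rate by $m$ fixed, localized actuators in its first equation. The overshoot is at most $e^{C\sqrt\delta}$. Neither the number $m$ nor the order of this exponent can be improved over the class. For constant coefficients and $r\ge m$ actuators of free shape, the least overshoot has two factors. The factor $\delta^{m-1}$ is due to underactuation, and the factor $e^{\Theta(\sqrt\delta/r)}$ is due to the limited number of inputs.

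The constants in the two exponents of (11) have not been matched. We also leave open whether (11) extends to space-dependent coefficients, and whether its upper bound can be achieved by $r$ small patches spread over the domain.
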